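# A NOTE ON PESKUN ORDERING AND EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Off-diagonal domination of reversible kernels orders the asymptotic variances of all sample path averages. This note shows that it does not order even the rates at which stationary chains estimate a continuous marginal distribution function in Kolmogorov distance. If the dominated kernel is ergodic and obeys Donsker's theorem with finite asymptotic variances, the dominating kernel has error of order at most $(n\log n)^{-1/3}$, and no smaller order is valid in general. If the dominated kernel also has expected error $O(n^{-1/2})$, the best general order is $n^{-2/5}$, up to logarithms. Both lower bounds arise on replacing a mixture of two Metropolis–Hastings kernels by the kernel of the mixture proposal. Replacing Barker's acceptance rule by the maximal rule can also destroy the rate $n^{-1/2}$, and the sharp bound on that loss is a factor of order $\log n/\log\log n$.

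*AMS subject classifications.* 60J05, 60F17, 65C05.

*Key words and phrases.* Markov chain Monte Carlo, Peskun's theorem, Donsker's theorem, mixture proposals, Barker's rule.

## 1. Introduction

A Metropolis–Hastings sampler [Metropolis et al. (1953), Hastings (1970)] turns a proposal kernel $Q$ into a kernel that is reversible for a target $\pi$ on $(E,\mathscr E)$. Accepting a candidate whose Hastings ratio is $r$ with probability $\min\{1,r\}$ gives the maximal kernel, denoted here by $M(Q)$. The rule of Barker (1965) uses $r/(1+r)$ instead.

For $\pi$-reversible kernels, write $P_1\succeq P_2$ if, for $\pi$-almost every $x$, the measure $P_1(x,\cdot)$ dominates $P_2(x,\cdot)$ away from $x$. For a chain with kernel $P$ started from $\pi$, put

$$S_nf=\sum_{i=0}^{n-1}f(X_i),\qquad v(f,P)=\lim_{n\to\infty}n^{-1}\operatorname{Var}(S_nf).$$

Tierney (1998), extending Peskun (1973) from finite to general state spaces, proved that $P_1\succeq P_2$ implies $v(f,P_1)\le v(f,P_2)$ for all $f\in L^2(\pi)$. He gave two applications: $M(Q)$ dominates the kernel of any other reversible acceptance rule, and $M(\sum\beta_iQ_i)\succeq\sum\beta_iM(Q_i)$.

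For a single function the comparison is now well understood. Variance domination has an exact operator characterization [Mira and Geyer (1999), Salmon and Rosenthal (2024)] and extends to some nonreversible chains [Andrieu and Livingstone (2021)]. Central limit theorems are transferred between ordered kernels by Roberts and Rosenthal (2008), and between the maximal and Barker rules by Łatuszyński and Roberts (2013). Brown, Rosenthal and Zhou (2026) show that, for irreducible aperiodic reversible chains and $f\in L^2(\pi)$, tightness of $S_nf/\sqrt n$ forces $v(f,P)<\infty$. For such chains the rate $n^{-1/2}$ for one expectation therefore always passes from $P_2$ to $P_1$.

A sampler is often used to estimate a whole marginal distribution. Let $\xi:E\to\mathbb R$ have a continuous distribution function $F$ under $\pi$, and let

$$F_n(t)=\frac1n\sum_{i=0}^{n-1}1\{\xi(X_i)\le t\},\qquad K_n=\sup_t|F_n(t)-F(t)|.$$

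For irreducible chains on a finite state space, Peskun's theorem and the inequality of Anderson (1955) order the limit laws of every norm of the normalized error of the empirical measure. One might expect a similar conclusion for $K_n$ on general spaces. The objective of this note is to show that it fails and to determine by how much. There are three results.

1. *Domination alone.* If $P_2$ obeys Donsker's theorem, in the sense defined in Section 2, then $K_n=O_P((n\log n)^{-1/3})$ under every $P_1\succeq P_2$. No smaller order is valid in general, even for Tierney's comparison of mixtures with two components (Theorems 1 and 5).

2. *Domination with a risk bound.* If in addition $\sqrt nK_n$ is bounded in $L^p$ under $P_2$, where $1\le p<2$, then the best general order is $n^{-2/(6-p)}$, up to logarithms (Theorems 3 and 5).

3. *Acceptance rules.* If $K_n=O_P(n^{-1/2})$ under Barker's rule, then $K_n=O_P(n^{-1/2}\log n/\log\log n)$ under the maximal rule with the same proposal. Again no smaller order is valid in general (Theorems 8 and 10).

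Tierney's four-state example shows that the variance ordering can fail at a fixed sample size. The failures here concern one fixed pair of kernels as $n\to\infty$.

## 2. Rates under off-diagonal domination

All transition kernels of chains below are $\pi$-reversible, and chains start from $\pi$ unless a starting point is shown. Subscripts 1 and 2 refer to $P_1$ and $P_2$. The letters $C$ and $c$ denote positive constants that may change from line to line. Write

$$\mathcal D(u)=\langle u,(I-P)u\rangle=\tfrac12\iint(u(x)-u(y))^2\pi(dx)P(x,dy).$$

By Lemma 3 of Tierney (1998), $P_1\succeq P_2$ implies $\mathcal D_1\ge\mathcal D_2$.

Replacing $\xi$ by $F(\xi)$, we may take $\xi$ uniform on $[0,1]$. Put $f_t=1\{\xi\le t\}-t$. Call $P$ *Donsker* if its stationary chain is ergodic, every $v(f_t,P)$ is finite, and $\sqrt n(F_n-F)$ converges weakly in $D[0,1]$ to a process with continuous paths. Kipnis and Varadhan (1986) proved that, for an ergodic reversible chain and a centered $f\in L^2(\pi)$ with $v(f,P)<\infty$, the law of $S_nf/\sqrt n$ tends to $N(0,v(f,P))$. The limit process is therefore a centered Gaussian process $\mathbb G$ with $\operatorname{Var}(\mathbb G_s-\mathbb G_t)=v(f_s-f_t,P)$. In particular, $\sup_tv(f_t,P)<\infty$.

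**THEOREM 1.** *If $P_1\succeq P_2$ and $P_2$ is Donsker, then $\mathrm E_1K_n^2=O((n\log n)^{-2/3})$.*

PROOF. Let $f$ be centered, with $v(f,P_2)<\infty$ and with spectral measure $e_f$ under $P_1$. Then

$$\operatorname{Var}_1(S_nf)=\int\Big(n\frac{1+x}{1-x}-\frac{2x(1-x^n)}{(1-x)^2}\Big)e_f(dx)\le n\,v(f,P_2)+\|f\|_2^2, \tag{1}$$

by Tierney's theorem and the inequality $-4x\le(1-x)^2$.

By Sudakov's inequality [Ledoux and Talagrand (1991), Theorem 3.18], the index set of a bounded Gaussian process has a $\delta$-net of at most $\exp(C/\delta^2)$ points in its $L^2$ metric. Hence there is a set of at most $n^{1/4}$ points containing, for each $t$, a point $t'$ with $v(f_t-f_{t'},P_2)\le C/\log n$.

By monotonicity, $K_n\le 1/N+\max_{j\le N}|S_nf_{j/N}|/n$. Write $f_t=f_{t'}+(f_t-f_{t'})$ at each grid point, bound maxima of squares by sums, and use (1). This gives

$$\mathrm E_1K_n^2\le C\Big(\frac1{N^2}+n^{-3/4}+\frac N{n\log n}\Big).$$

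Take $N=\lceil(n\log n)^{1/3}\rceil$. □

For the other upper bounds, let $g=(g_1,\dots,g_{2n})$ list the functions $\pm f_{j/n}$, $1\le j\le n$. An unmarked norm $\|\cdot\|$ is always a supremum norm. Then $nK_n\le\|S_ng\|+1$. The next lemma bounds the Dirichlet energy involved in selecting a coordinate after seeing the path. Its proof uses the exponential martingale of Donsker and Varadhan (1975).

**LEMMA 2.** *Let $J\in\{0,1,\dots,2n\}$ be a function of the path, and define $u_j\ge0$ for $j\ge1$ by*

$$u_j(x)^2=\frac1n\sum_{i=0}^{n-1}\Pr(J=j\mid X_i=x).$$

*Then $\sum_ju_j^2\le1$,*

$$\mathrm E[S_ng_J;J\ne0]=n\sum_j\langle g_j,u_j^2\rangle\quad\text{and}\quad n\sum_j\mathcal D(u_j)\le T_n:=1+\log(1+8n^3).$$

PROOF. The first claim is immediate. By stationarity, $\mathrm E[S_nf;J=j]=n\langle f,u_j^2\rangle$ for bounded $f$, which gives the second.

Let $\eta=1/(2n^2)$, $\tilde u_j=u_j+\eta$, $V_j=\log(\tilde u_j/P\tilde u_j)$ and $V_0=0$. For $j\ge1$,

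$$\exp(S_nV_j)=\frac{\tilde u_j(X_0)}{P\tilde u_j(X_{n-1})}\prod_{i=1}^{n-1}\frac{\tilde u_j(X_i)}{P\tilde u_j(X_{i-1})}.$$

The product has mean one and the first factor is at most $2/\eta$. By Jensen's inequality,

$$n\sum_j\langle V_j,u_j^2\rangle=\mathrm E\,S_nV_J\le\log\sum_{j=0}^{2n}\mathrm E\exp(S_nV_j)\le\log(1+8n^3).$$

Since $\log a\ge1-1/a$ and $u_j^2/\tilde u_j\le u_j$, we also have $\langle V_j,u_j^2\rangle\ge\|u_j\|_2^2-\langle u_j,P\tilde u_j\rangle\ge\mathcal D(u_j)-\eta$. Summing over $j$ completes the proof. □

**THEOREM 3.** *Let $1\le p\le2$ and $\gamma=2/(6-p)$. Suppose that $P_1\succeq P_2$, that $P_2$ is Donsker and that $\mathrm E_2K_n^p=O(n^{-p/2})$. Then $\mathrm E_1K_n=O(n^{-\gamma}(\log n)^{3/2})$.*

PROOF. Apply Lemma 2 to $P_1$, with $J$ a maximizer of $S_ng_j$. It suffices to bound $\sum_j\langle g_j,u_j^2\rangle$, and we know that $\sum_j\mathcal D_2(u_j)\le T_n/n$.

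For $r\ge1$ let $A_r=(I+r(I-P_2))^{-1}$, a reversible Markov operator, and let $\Phi_r=\sup_t|A_rf_t|$. We have $A_rf(x)=(r+1)^{-1}\mathrm E_{2,x}S_Nf$, where $N\ge1$ is an independent geometric variable with mean $r+1$. The moment hypothesis and Jensen's inequality give $\|\Phi_r\|_p\le Cr^{-1/2}$.

For each $x$, the map $t\mapsto t+A_rf_t(x)$ is a distribution function on $[0,1]$. If $|A_rf_t(x)|=a$ at some $t$, the graph of $|A_rf_\cdot(x)|$ thus lies above a right triangle of base and height $a$. Hence $\Phi_r^3\le3\int_0^1(A_rf_t)^2dt$. The inequality $(1+r(1-x))^2\ge4r(1-x)$ and the spectral theorem give $\|A_rf_t\|_2^2\le(v(f_t,P_2)+1)/(8r)$. Therefore $\|\Phi_r\|_3^3\le C/r$. Since

$$\frac1{1-\gamma}=\frac2{4-p}\cdot p+\frac{2-p}{4-p}\cdot3,$$

Hölder's inequality yields $\|\Phi_r\|_{1/(1-\gamma)}\le Cr^{-\gamma}$.

Next let $\Psi_r=\sum_j|(I-A_r)u_j^2|$. Then $\Psi_r\le2$, and by the Cauchy–Schwarz inequality,

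$$\|\Psi_r\|_2^2\le4\sum_j\iint(u_j(x)-u_j(y))^2\pi(dx)A_r(x,dy)\le8r\sum_j\mathcal D_2(u_j),$$

because $I-A_r\le r(I-P_2)$ as operators. As $1/\gamma\ge2$, it follows that $\|\Psi_r\|_{1/\gamma}\le C(rT_n/n)^\gamma$.

Now decompose the resolvents dyadically, as in Maxwell and Woodroofe (2000). With $n\le2^L<2n$, the resolvent identity gives

$$I=(I-A_1)+\sum_{l=0}^{L-1}A_{2^{l+1}}(I-A_{2^l})+A_{2^L}.$$

Consequently,

$$\sum_j\langle g_j,u_j^2\rangle\le\|\Psi_1\|_1+\sum_{l<L}\langle\Phi_{2^{l+1}},\Psi_{2^l}\rangle+\|\Phi_{2^L}\|_1\le C(L+1)(T_n/n)^\gamma.$$

Since $\gamma\le1/2$, the result follows. □

## 3. Mixture proposals

The examples in this section and in Section 5 share a construction. Let $\mathcal Z$ be the disjoint union of a hub $0$ and finite blocks $B_1,B_2,\dots$. Let $w>0$ be a probability on $\mathcal Z$ with $w(0)\ge1/2$. Each $z$ carries a piecewise linear, 1-Lipschitz function $h_z$ on $[0,1]$ that vanishes at both ends. Thus $F^z(t)=t+h_z(t)$ is a distribution function with density at most 2. Put

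$$E=\mathcal Z\times[0,1],\qquad\pi(z,dy)=w(z)F^z(dy),\qquad\xi(z,y)=y.$$

A *flow* is a family $a(z,z')\ge0$, $z\ne z'$, with $\sum_{z'}a(z,z')\le w(z)/2$ and with no flow directly between different blocks. It defines a proposal: choose $z'\ne z$ with probability $a(z,z')/w(z)$, choose $z'=z$ otherwise, and then draw $y'$ from $F^{z'}$.

The Hastings ratio is $a(z',z)/a(z,z')$, and it is 1 when $z'=z$. So the first coordinate $Z_i$ is itself a reversible chain. Its conductances $w(z)\Pr(z\to z')$ are

$$\min\{a(z,z'),a(z',z)\}\qquad\text{and}\qquad\frac{a(z,z')a(z',z)}{a(z,z')+a(z',z)}$$

under the maximal and Barker rules, respectively, with $0/0=0$.

In every example $Z$ is irreducible, and there is an involution of $\mathcal Z$ that fixes $0$, preserves the blocks, $w$ and the conductances, and changes the sign of $h_z$. In particular, $\xi$ is uniform. An *excursion* is the path between successive visits to $0$, and its *sum* is $\sum h_{Z_i}$ over that stretch. Let

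$$Y_{n,k}=\sum_{i<n}h_{Z_i}1\{Z_i\in B_k\}.$$

**LEMMA 4.** *Let $P$ be a maximal or Barker kernel of this form, or a mixture of two such kernels.*

(i) *Suppose that $\sum_k\delta_k<\infty$ and that, for all $n$ and $k$,*

$$\sup_t\mathrm EY_{n,k}(t)^2\le C\delta_k^2n,\qquad\mathrm E[\|Y_{n,k}\|;Z_0\notin B_k]\le C\delta_k\sqrt n. \tag{2}$$

*Then $P$ is Donsker.*

(ii) *Suppose that the sum of an excursion has norm at least $\lambda_n$ with probability at least $p_n$. Along any sequence of $n$ on which $np_n\to\infty$ and $\lambda_n/\sqrt n\to\infty$, eventually $\Pr(K_n\ge\lambda_n/(2n))\ge1/3$.*

PROOF. Write $n(F_n-F)=Y_n+W_n$, where $Y_n=\sum_kY_{n,k}$. Given $Z$ and the acceptance indicators, the second coordinate is constant on runs. Its values on different runs are independent, each with the appropriate law $F^z$, and $W_n$ is their centered empirical process weighted by the run lengths $l_i$.

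Every step is accepted with conditional probability at least $1/4$. Hence $\mathrm E(\sum l_i^2)^2\le Cn^2$ and $\mathrm E\sum l_i^4\le Cn$. Fix an interval $I=(s,s+1/N]$. Symmetrize, arrange the run values $y_i$ that fall in $I$ in increasing order, and apply the inequalities of Doob and Khintchine. This gives

$$\mathrm E\sup_{t\in I}|W_n(t)-W_n(s)|^4\le C\,\mathrm E\Big(\sum_il_i^21\{y_i\in I\}\Big)^2\le C\Big(\frac{n^2}{N^2}+\frac nN\Big). \tag{3}$$

Taking $N=1$ shows that $\mathrm E\|W_n\|^4\le Cn^2$. Summing (3) over $N$ intervals shows that $W_n/\sqrt n$ is asymptotically equicontinuous in probability.

For (i), the process $\sum_{k\le L}Y_{n,k}/\sqrt n$ is piecewise linear with a fixed finite set of knots, and its values there are bounded in $L^2$. It is therefore equicontinuous in probability. Also,

$$\Pr\Big(\Big\|\sum_{k>L}Y_{n,k}\Big\|>x\sqrt n\Big)\le\sum_{k>L}\big(w(B_k)+C\delta_k/x\big),$$

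which tends to zero as $L\to\infty$, uniformly in $n$. So $\sqrt n(F_n-F)$ is tight, with continuous limit points [Billingsley (1968), Theorem 15.5]. The chain regenerates on accepted moves to $0$ and is ergodic. By (2), (3) and Minkowski's inequality, every $v(f_t,P)$ is finite. The Kipnis–Varadhan theorem gives convergence of the finite-dimensional distributions.

For (ii), with probability tending to one at least $n/4$ excursions are completed before time $n$. Excursions are independent and identically distributed, so with probability tending to one a completed excursion has a sum of norm at least $\lambda_n$. Applying the involution to the first such excursion preserves the law of $Z$ and changes $Y_n$ by twice that sum. Hence $\Pr(\|Y_n\|\ge\lambda_n)\ge1/2-o(1)$. Finally, $\|W_n\|=o_P(\lambda_n)$. □

Let $\tau_{d,j}$, $1\le j\le d$, be the tent function of height $1/(2d)$ on $[(j-1)/d,j/d]$. Rare narrow bumps are a classical obstruction to the central limit theorem in $C[0,1]$ [Strassen and Dudley (1969)]. In the next example $P_2$ meets such bumps in large clusters, within which they average out. The extra moves of $P_1$ allow it to meet them one at a time.

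**THEOREM 5.** *In each of the following cases there are $\pi$, $\xi$ and proposals $Q_+,Q_-$ such that*

$$P_2=\tfrac12M(Q_+)+\tfrac12M(Q_-)$$

*is Donsker, while $P_1=M(\frac12Q_++\frac12Q_-)\succeq P_2$ behaves as stated.*

(i) *Given positive numbers $b_n=o((n\log n)^{-1/3})$, we have $\Pr_1(K_n\ge b_n)\ge1/3$ for infinitely many $n$.*

(ii) *Given $1\le p<2$ and $\gamma=2/(6-p)$, we have $\mathrm E_2K_n^p=O(n^{-p/2})$, but $\Pr_1(K_n\ge n^{-\gamma}(\log n)^{-4})\ge1/3$ for all large $n$.*

PROOF. Block $k$ has parameters $\varepsilon>0$, $d\ge2$ and $R\ge6$, with $\sum_k\varepsilon_k\le1/4$. The index $k$ is dropped where possible, and constants do not depend on it unless so marked.

The block consists of a center $o$ and $2d$ leaves $(j,\pm)$, with

$$w(o)=\varepsilon,\quad h_o=0,\qquad w(j,\pm)=\frac\varepsilon{2d},\quad h_{(j,\pm)}=\pm\tau_{d,j}.$$

Put $a_*=\varepsilon/(2dR)$ and $\eta=\varepsilon/(Rd^4)$. Both proposals have flow $a_*$ in each direction between $o$ and each leaf, and flow $\eta$ in each direction between $0$ and $o$. In addition, $Q_+$ has flow $2a_*$ from $0$ to each leaf, and $Q_-$ has flow $2a_*$ from each leaf to $0$. The required bounds on total flow hold. Under $P_2$ the additional proposals are always rejected. Under $P_1$ they give conductance $a_*$ between $0$ and each leaf.

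*The kernel $P_2$.* Let $L_1,L_2,\dots$ be the lengths of the sojourns at leaves of this block during $[0,n)$. Put $V_r=\sum_iL_i^r$ and $L^*=\max_iL_i$, with $L^*=0$ if there are none. The residual sojourn at a leaf is geometric with mean $R$. Since $L^r\le r\sum_{l=1}^Ll^{r-1}$, summing powers of residual lengths over time gives

$$\mathrm EV_2\le2n\varepsilon R,\qquad\mathrm EV_4\le Cn\varepsilon R^3,\qquad\mathrm E[V_2\mid Z_0]\le2nR.$$

Condition on the $\sigma$-field $\mathcal G$ generated by the path of $Z$ with the leaves of this block identified. The leaves used in different sojourns are then independent and uniform. At the peak of any tent, $2dY_{n,k}$ is a sum of independent centered terms bounded by $L^*$, with total variance $V_2/d$. This proves the first half of (2) with

$$\delta_k^2=\varepsilon R\,d^{-3}\log d.$$

Bernstein's inequality and a union bound over the peaks give

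$$\mathrm E\big[\|Y_{n,k}\|^2\mid\mathcal G\big]\le\frac C{d^2}\Big(\frac{V_2\log d}d+(L^*\log d)^2\Big). \tag{4}$$

If $Z_0\notin B_k$, then $L^*=0$ unless the chain moves from $0$ to $o$ before time $n$. That event has probability at most $n\eta$. Hence

$$\mathrm E[(L^*)^2;Z_0\notin B_k]\le(n\eta\,\mathrm EV_4)^{1/2}\le Cn\varepsilon R/d^2,$$

and (4) proves the second half of (2). On the event $Z_0\in B_k$, which has probability $2\varepsilon$, use $(L^*)^2\le V_2$ instead. For $1\le p\le2$ this gives

$$\big(\mathrm E_2\|Y_{n,k}\|^p\big)^{1/p}\le C\sqrt n\,\big(\delta_k+\varepsilon^{1/p}R^{1/2}d^{-1}\log d\big). \tag{5}$$

*The kernel $P_1$.* An excursion begins at a leaf of $B_k$ with probability at least $\varepsilon/R$. It stays there for at least $R$ steps with probability at least $(1-2/R)^R\ge(2/3)^6$. It then returns directly to $0$ with probability $1/2$. Thus Lemma 4(ii) is available with

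$$p_n=c\varepsilon/R,\qquad\lambda_n=R/(2d). \tag{6}$$

*Parameters for* (i). Take $\varepsilon=2^{-k-2}$, $R=\varepsilon d^3/\log d$ and $n_k=\lceil kR/\varepsilon\rceil$. Then $\delta_k=\varepsilon_k$, so $P_2$ is Donsker. At $n=n_k$, (6) gives $np_n\ge ck$. For fixed $k$, as $d\to\infty$,

$$\frac{\lambda_n}{2n}\sim\frac\varepsilon{4kd},\qquad(n\log n)^{1/3}\sim(3k)^{1/3}d.$$

We can therefore choose $d_k$ so large that $R\ge6$, $n_k>n_{k-1}$, $\lambda_n/(2n)\ge b_n$ and $\lambda_n\ge k\sqrt n$. Lemma 4(ii) applies.

*Parameters for* (ii). Let $\beta=p/(2-p)$. Using only sufficiently large $k$, take

$$d=2^k,\qquad\varepsilon=d^{-\beta},\qquad R=d^{3+\beta}k^{-6}.$$

The two terms in parentheses in (5) are $O(k^{-5/2})$ and $O(k^{-2})$. Thus $P_2$ is Donsker, and Minkowski's inequality with (3) gives $\mathrm E_2K_n^p=O(n^{-p/2})$.

Let $n_k=kR/\varepsilon=d^{3+2\beta}k^{-5}$, and use block $k$ in (6) when $n_k\le n<n_{k+1}$. Then $n\asymp n_k$, $k\asymp\log n$ and $np_n\to\infty$. Since $(1+\beta)/(3+2\beta)=\gamma<1/2$,

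$$\lambda_n/n\ge c\,d^{-1-\beta}/k\ge c\,n^{-\gamma}(\log n)^{-7/2}.$$

Lemma 4(ii) completes the proof. □

In both cases each $F_n(t)$ is asymptotically normal under $P_1$, with variance no larger than under $P_2$. Yet with $p=1$, the mixture of kernels has expected Kolmogorov error $O(n^{-1/2})$ and the mixture proposal has expected error $n^{-2/5+o(1)}$.

## 4. Comparable kernels

The examples above use transitions that $P_2$ never makes. This cannot happen when the maximal rule is compared with Barker's, because

$$\frac r{1+r}\le\min\{1,r\}\le\frac{2r}{1+r}.$$

This section bounds the loss whenever $\mathcal D_2\le\mathcal D_1\le\Lambda\mathcal D_2$ for a constant $\Lambda\ge1$.

Fix $n$, put $\theta=n/(n+1)$, and let $\zeta$ be independent of the chain with $\Pr(\zeta\ge i)=\theta^i$. For $B\in\mathscr E$, let

$$H(x)=\Pr\nolimits_x(X_i\in B\text{ for some }i\le\zeta),\qquad\omega=(I-\theta P)H,\qquad\operatorname{cap}(B)=\int H\,d\pi.$$

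Then $\omega\ge0$, $\omega=0$ off $B$, $H=\sum_i\theta^iP^i\omega$ and $\operatorname{cap}(B)=(n+1)\int\omega\,d\pi$. If $u=1$ on $B$, then $\langle u-H,\omega\rangle=0$. This gives the Dirichlet principle

$$\operatorname{cap}(B)=\min\{\|u\|_2^2+n\mathcal D(u):u=1\text{ on }B\}. \tag{7}$$

With $g$ as in Section 2, let

$$\Omega=\max_{0\le a\le b\le\zeta}\Big\|\sum_{i=a}^bg(X_i)\Big\|.$$

The first step is a maximal inequality of Ottaviani's type.

**LEMMA 6.** *If $\lambda\ge1$ and $\Pr(\|S_{\zeta+1}g\|>\lambda)\le\varepsilon$, then $\Pr(\Omega>6\lambda)\le202\varepsilon$.*

PROOF. Given $X_0=x$, let $U,U',U''$ be independent copies of $\sum_{i=1}^\zeta g(X_i)$. Put $\rho(x)=\Pr_x(\|g(x)+U+U'\|>\lambda)$ and $B=\{\rho>1/10\}$. With $H$ and $\omega$ belonging to this set, let $N=\sum_{i\le\zeta}\omega(X_i)$. Then

$$\mathrm EN^2\le2\,\mathrm E\sum_{i\le\zeta}\omega(X_i)H(X_i)\le2\operatorname{cap}(B).$$

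Given $X_i$, the reversed past and the future are independent chains with kernel $P$. Since $\theta^i=(n+1)\Pr(\zeta=i)$, it follows that

$$\mathrm E[N;\|S_{\zeta+1}g\|>\lambda]=(n+1)\int\omega\rho\,d\pi\ge\operatorname{cap}(B)/10.$$

The Cauchy–Schwarz inequality now gives $\operatorname{cap}(B)\le200\varepsilon$.

For $x\notin B$, the identity $2U=(U+U')+(U+U'')-(U'+U'')$ and the bound $\|g\|\le1$ show that $\Pr_x(\|U\|\le2\lambda)\ge7/10$. Let $b$ be the first time at which $\|S_{b+1}g\|>3\lambda$. If $b\le\zeta$ and $X_b\notin B$, then $\|S_{\zeta+1}g\|>\lambda$ with conditional probability at least $7/10$. Hence $\Pr(b\le\zeta)\le200\varepsilon+10\varepsilon/7$. If $b>\zeta$, then $\Omega\le6\lambda$. □

The next lemma is the source of the iterated logarithm. It combines the exponential moment argument of Khas'minskii (1959) with a quadratic partition of unity, as in IMS localization for Schrödinger operators. The chain is killed at a rate given by the local energy of the functions $u_j$.

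**LEMMA 7.** *Let $\lambda\ge\sqrt n$ and $10^4\le T\le e^\lambda$, and suppose that $\Pr_x(\Omega>\lambda)\le1/10$ for $x\notin B$. If the functions $u_j\ge0$ vanish on $B$ and satisfy $\sum_ju_j^2\le1$ and $n\sum_j\mathcal D(u_j)\le T$, then*

$$n\sum_j\langle g_j,u_j^2\rangle\le C\lambda T/\log T$$

*for an absolute constant $C$.*

PROOF. Put

$$\Gamma(x)=\sum_j\int(u_j(x)-u_j(y))^2P(x,dy),\qquad m=\Gamma+\frac1n,\qquad\mathcal D_m(u)=\mathcal D(u)+\int mu^2d\pi.$$

Then $m\le3$ and $\int m\,d\pi\le3T/n$. Given the path, mark each time $i\ge0$ independently with probability $m(X_i)/(1+m(X_i))$, and let $\zeta_m$ be the first marked time. Call an interval $[a,b]$ *large* if $X_b\notin B$ and $\|\sum_{i=a}^bg(X_i)\|>\lambda$. Let

$$q(x)=\Pr\nolimits_x([0,\zeta_m]\text{ contains a large interval}).$$

Since $m\ge1/n$, we can couple so that $\zeta_m\le\zeta$. Thus $q\le1/10$ off $B$.

*The energy of $q$.* Let $\nu(x)$ be the probability, starting from $x$, that $[0,\zeta_m]$ contains a large interval and that all such intervals begin at $0$. Then $q=\nu+Pq/(1+m)$. Hence

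$$\mathcal D_m(q)=\langle q,(1+m)\nu\rangle\le4\int\nu\,d\pi.$$

Call a time $a$ *final* if the event defining $\nu$ occurs for the marked path shifted by $a$. If $a<a'$ are final, there is a mark in $[a,a')$. So the large intervals belonging to distinct final times are disjoint. The number of final times in $[0,n)$ is therefore at most one plus the maximal number of disjoint large intervals in $[0,n)$.

That maximum is attained by repeatedly choosing the interval that ends first. Each right endpoint is then a stopping time at which the chain is outside $B$. The conditional probability of a further interval is at most $\theta^{-n}/10<1/2$, so the maximum has mean at most 2. By stationarity, $n\int\nu\,d\pi\le3$, and thus

$$\mathcal D_m(q)\le12/n. \tag{8}$$

*A bound where $q$ is small.* Let $T^{-1/4}\le\eta\le1/10$, $G=\{q\le\eta\}\setminus B$ and $\kappa=4\lambda/\log(1/\eta)$. Note that $\kappa\ge1$. We claim that, for bounded $u\ge0$ vanishing off $G$,

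$$\langle g_j,u^2\rangle\le3\kappa\mathcal D_m(u)+\|u\|_2^2/\kappa. \tag{9}$$

Let $V=g_j/\kappa$ and $\psi(x)=\mathrm E_x\exp(\sum V(X_i))$, where the sum is over the times $i\le\zeta_m$ that precede the first visit to $G^c$. Cut this stretch of path into consecutive pieces, ending a piece as soon as its sum of $g$ has norm greater than $\lambda$. Each completed piece is a large interval that starts in $G$. By the strong Markov property, the number $N$ of completed pieces satisfies $\Pr_x(N\ge k)\le\eta^k$. Also $|\sum V(X_i)|\le2\lambda(N+1)/\kappa$, and $e^{2\lambda/\kappa}=\eta^{-1/2}$. So $\psi$ is positive and bounded.

On $G$ we have $\psi=e^V(m+P\psi)/(1+m)$. Integrating the inequality

$$2u(x)u(y)\le u(x)^2\frac{\psi(y)}{\psi(x)}+u(y)^2\frac{\psi(x)}{\psi(y)}$$

and using reversibility gives

$$\langle u,Pu\rangle\le\int u^2\frac{P\psi}\psi\,d\pi\le\int u^2e^{-V}(1+m)\,d\pi\le\int u^2(1-V+V^2+3m)\,d\pi.$$

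This implies (9).

*Localization.* Let $\varphi=\min\{1,T^{1/4}q\}$. By (8), $\mathcal D_m(\varphi)\le12\sqrt T/n$. Put

$$\chi_1=1-\varphi^2,\qquad\chi_2=\varphi\sqrt{2-\varphi^2}.$$

Both are 2-Lipschitz functions of $\varphi$, with $\chi_1^2+\chi_2^2=1$ and $\chi_2\le2\varphi$. For any bounded $\chi$, splitting the increments of a product gives $\sum_j\mathcal D(\chi u_j)\le\int\chi^2\Gamma\,d\pi+2\mathcal D(\chi)$. Hence $\sum_j\mathcal D_m(\chi u_j)\le2\mathcal D_m(\chi)$, and therefore

$$n\sum_j\mathcal D_m(\chi_1u_j)\le CT,\qquad n\sum_j\mathcal D_m(\chi_2u_j)\le C\sqrt T.$$

Apply (9) to $\chi_1u_j$ with $\eta=T^{-1/4}$, and to $\chi_2u_j$ with $\eta=1/10$. Summing gives

$$n\sum_j\langle g_j,u_j^2\rangle\le C\Big(\frac{\lambda T}{\log T}+\lambda\sqrt T+\frac{n\log T}\lambda\Big).$$

Since $n\le\lambda^2$, the result follows. □

**THEOREM 8.** *Suppose that $\mathcal D_2\le\mathcal D_1\le\Lambda\mathcal D_2$ and that $\sqrt nK_n$ is bounded in probability under $P_2$. Then, under $P_1$,*

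$$K_n=O_P\Big(\frac{\log n}{\sqrt n\,\log\log n}\Big).$$

PROOF. Fix $\varepsilon>0$. Since $\zeta$ is independent of the chain and has mean $n$, there is an $L\ge1$ such that $\Pr_2(\|S_{\zeta+1}g\|>L\sqrt n)\le\varepsilon$ for all $n$. Let $\lambda=6L\sqrt n$ and

$$B=\{x:\Pr\nolimits_{2,x}(\Omega>\lambda)>1/10\}.$$

Lemma 6 and the strong Markov property at the first visit to $B$ give $\operatorname{cap}_2(B)\le2020\varepsilon$. By (7), $\operatorname{cap}_1(B)\le\Lambda\operatorname{cap}_2(B)$. Since $\theta^{-n}<3$, the $P_1$ chain visits $B$ before time $n$ with probability at most $6060\Lambda\varepsilon$.

Let $J=0$ on that event, and otherwise let $J$ maximize $S_ng_j$. The functions of Lemma 2, formed under $P_1$, can be taken to vanish on $B$. They satisfy $n\sum_j\mathcal D_2(u_j)\le T_n$. For large $n$, Lemma 7 applied to $P_2$ gives

$$\mathrm E_1[\|S_ng\|;J\ne0]\le CL\sqrt n\,\log n/\log\log n.$$

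Markov's inequality completes the proof, since $\varepsilon$ was arbitrary. □

## 5. Barker's rule

It remains to attain the bound of Theorem 8. On a tree, a bounded change of conductances changes the directions in which a random walk typically travels. Effects of this kind underlie the instability examples of Lyons (1987) and Ding and Peres (2013). Here we attach a tent to each path that is typical for the maximal rule, and show that Barker's chain follows none of these paths for long.

For large integers $T$ there is a 100-regular graph with girth greater than $2T+1$ and at most $e^{CT}$ vertices [Erdős and Sachs (1963)]. Let $\mathcal V$ be the Cartesian product of this graph with itself. For $x,y\in\mathcal V$, put

$$\sigma(x,y)=6\operatorname{dist}(x^{(1)},y^{(1)})-7\operatorname{dist}(x^{(2)},y^{(2)}).$$

The *$\beta$-walk* $x_0,x_1,\dots$ selects the first coordinate with probability $\beta$ and the second otherwise, and moves the selected coordinate to a uniform neighbor. Let $\ell=C_0\log T$. Let $\mathcal A$ consist of the ranges of those walks with $T$ positions on which $\sigma(x,y)\le\ell$ for every pair of points. Then $|\mathcal A|\le e^{CT}$.

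**LEMMA 9.** *For a suitable absolute constant $C_0$ and any starting point, each of the following has probability at least $1-T^{-2}$.*

(i) *The $1/2$-walk has $\{x_0,\dots,x_{T-1}\}\in\mathcal A$.*

(ii) *For the $4/7$-walk, no member of $\mathcal A$ contains both $x_s$ and $x_t$ with $s+6\ell\le t<T$.*

PROOF. Fix $s$. Balls of radius $T$ in the factor graph are trees. So before time $T$, each move of a coordinate changes its distance from its position at time $s$ by $\pm1$, and decreases it with conditional probability at most $1/100$.

The increments of $t\mapsto\sigma(x_s,x_t)$ are thus bounded by 7. Their conditional means are at most $(6-7\cdot0.98)/2=-0.43$ for the $1/2$-walk, and at least $(24\cdot0.98-21)/7=0.36$ for the $4/7$-walk. By Azuma's inequality, the first walk has $\Pr(\sigma(x_s,x_t)>\ell)\le e^{-c\ell}$ for all $s<t<T$. The second has $\Pr(\sigma(x_s,x_t)\le\ell)\le e^{-c\ell}$ when also $t-s\ge6\ell$. Take $C_0=4/c$ and sum over pairs. □

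**THEOREM 10.** *Let $b_n>0$ satisfy $b_n=o(n^{-1/2}\log n/\log\log n)$. There are $\pi$, $\xi$ and a proposal $Q$ for which Barker's kernel is Donsker, while under $M(Q)$ we have $\Pr(K_n\ge b_n)\ge1/3$ for infinitely many $n$.*

PROOF. Use the construction of Section 3. Block $k$ has parameters $\varepsilon=2^{-k-2}$, a large integer $T$ and $R\ge6$. Choose $m=\lceil e^{CT}\rceil\ge\max\{|\mathcal A|,T^2\}$. List $\mathcal A$ as $A_1,\dots,A_m$, padding with empty sets, and put $d=m^2$. Let

$$B_k=\mathcal V\times\{1,\dots,m\}\times\{+,-\},\qquad h_{(x,l,\pm)}=\pm\sum_{j:\,x\in A_j}\tau_{d,(l-1)m+j}.$$

Each state has mass $w_*=\varepsilon/|B_k|$. Place flow $w_*/(200R)$ in both directions on every edge of every copy of $\mathcal V$, and flow $w_*/(RT)$ in both directions between each state and $0$. Then, on each edge that changes the first coordinate, double the flow in one direction, making the same choice in all copies. The required bounds on total flow hold.

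The maximal rule removes the doubling. Barker's rule multiplies the undoubled flows by $2/3$ on the edges that change the first coordinate, and by $1/2$ on all others. Within a copy of $\mathcal V$, the jumps therefore follow the $1/2$-walk under the maximal rule and the $4/7$-walk under Barker's rule. A jump leads to $0$ with probability $1/(T+1)$ and $6/(7T+6)$, respectively. The holding times are independent geometric variables with a common mean between $R/2$ and $2R$. The walk, the holding times and the number of jumps are independent.

*One excursion under Barker's rule.* Let $O$ be the largest time that an excursion into $B_k$ spends in any one $A_j$. Divide the walk, continued indefinitely, into windows of $T$ positions. By Lemma 9(ii), except on an event of probability $T^{-2}$, the contribution of a window is at most the largest sum of $\lceil6\ell\rceil$ consecutive holding times in it. Exponential tails and a union bound show that this maximum has $L^2$ norm at most $CR\log T$. The exceptional event contributes at most $T^{-1}\cdot CRT$ to the $L^2$ norm. The number of windows begun is independent of these variables and has bounded second moment. Hence

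$$\mathrm EO^2\le CR^2\log^2T. \tag{10}$$

*Many excursions under Barker's rule.* Condition on the path of $Z$ with the labels $(l,\pm)$ in $B_k$ erased. The labels $(l_i,s_i)$ of the distinct visits to $B_k$ are then independent and uniform. Let $\mathbf o_i\in\mathbb R^m$ list the times spent in $A_1,\dots,A_m$ during the part of visit $i$ that lies in $[0,n)$, and let $o_i=\|\mathbf o_i\|$. Then

$$2d\|Y_{n,k}\|=\max_l\Big\|\sum_{i:\,l_i=l}s_i\mathbf o_i\Big\|.$$

From each nonempty class $l$ remove one index with the largest $o_i$, and let $\Sigma_l$ be the remaining sum. Average over the signs, and bound the fourth power of the norm by the sum over coordinates. With $\sum'$ ranging over the remaining indices of the class,

$$\mathrm E_s\|\Sigma_l\|^4\le3m\Big({\sum}'o_i^2\Big)^2\le3m\sum_{i\ne i':\ l_i=l_{i'}=l}o_i^2o_{i'}^2.$$

Two labels coincide with probability $1/m$. So the right side, summed over $l$ and averaged over labels, is at most $3(\sum_io_i^2)^2$. Restoring the removed terms, the conditional mean of $2d\|Y_{n,k}\|$ is at most $3(\sum_io_i^2)^{1/2}$.

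If $Z_0\notin B_k$, every visit is an initial part of an excursion, and the expected number of entries is at most $n\varepsilon/(RT)$. By (10) and the Markov property, the second half of (2) holds with

$$\delta_k^2=\frac{\varepsilon R\log^2T}{Td^2}.$$

For the first half, note that a given $t$ involves only one value of $l$. The residual length of a visit is geometric with mean $2RT$. As in the proof of Theorem 5, the sum of the squared visit lengths has mean at most $4n\varepsilon RT$. Thus

$$\mathrm EY_{n,k}(t)^2\le\frac{n\varepsilon RT}{md^2}\le n\delta_k^2.$$

Take $R=\varepsilon Td^2/\log^2T$. Then $\delta_k=\varepsilon_k$, and Barker's kernel is Donsker by Lemma 4(i).

*The maximal rule.* An excursion enters $B_k$ with probability at least $\varepsilon/(RT)$. By Lemma 9(i) and Chebyshev's inequality, with conditional probability at least $c$ it lasts for $T$ positions, these positions form a member of $\mathcal A$, and their holding times total at least $RT/4$. So at $n=n_k=\lceil kRT/\varepsilon\rceil$ we may use

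$$p_n=\frac{c\varepsilon}{RT},\qquad\lambda_n=\frac{RT}{8d}$$

in Lemma 4(ii), and $np_n\ge ck$. For fixed $k$, as $T\to\infty$,

$$\frac{\lambda_n}{\sqrt n}\sim\frac\varepsilon{8\sqrt k}\,\frac T{\log T},\qquad\log n\asymp T.$$

Choose $T_k$ so large that $R\ge6$, $n_k>n_{k-1}$, $\lambda_n\ge k\sqrt n$ and $\lambda_n/(2n)\ge b_n$. Lemma 4(ii) completes the proof. □

These are worst-case results. The examples have unbounded mean holding times and no spectral gap, and they do not suggest that Barker's rule or a mixture of kernels is usually preferable. They show that a uniform error bound of order $n^{-1/2}$ cannot be carried to a dominating kernel on the strength of the ordering alone. The orders in Theorems 1 and 8 cannot be reduced, while the optimal power of the logarithm in Theorem 3 is not determined here.

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

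ANDRIEU, C. and LIVINGSTONE, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49** 1958–1981.

BARKER, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Austral. J. Phys.* **18** 119–133.

BILLINGSLEY, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

BROWN, A., ROSENTHAL, J. S. and ZHOU, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

DING, J. and PERES, Y. (2013). Sensitivity of mixing times. *Electron. Commun. Probab.* **18**.

DONSKER, M. D. and VARADHAN, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28** 1–47.

ERDŐS, P. and SACHS, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* **12** 251–257.

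HASTINGS, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* **57** 97–109.

KHAS'MINSKII, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* **4** 309–318.

KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

ŁATUSZYŃSKI, K. and ROBERTS, G. O. (2013). CLTs and asymptotic variance of time-sampled Markov chains. *Methodol. Comput. Appl. Probab.* **15** 237–247.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LYONS, T. (1987). Instability of the Liouville property for quasi-isometric Riemannian manifolds and reversible Markov chains. *J. Differential Geom.* **26** 33–66.

MAXWELL, M. and WOODROOFE, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* **28** 713–724.

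METROPOLIS, N., ROSENBLUTH, A. W., ROSENBLUTH, M. N., TELLER, A. H. and TELLER, E. (1953). Equation of state calculations by fast computing machines. *J. Chem. Phys.* **21** 1087–1092.

MIRA, A. and GEYER, C. J. (1999). Ordering Monte Carlo Markov chains. Technical Report 632, School of Statistics, Univ. Minnesota.

PESKUN, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60** 607–612.

ROBERTS, G. O. and ROSENTHAL, J. S. (2008). Variance bounding Markov chains. *Ann. Appl. Probab.* **18** 1201–1214.

SALMON, G. T. and ROSENTHAL, J. S. (2024). Comparing the efficiency of general state space reversible MCMC algorithms. arXiv:2408.04155.

STRASSEN, V. and DUDLEY, R. M. (1969). The central limit theorem and $\varepsilon$-entropy. *Lecture Notes in Math.* **89** 224–231. Springer, Berlin.

TIERNEY, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8** 1–9.
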